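# Inducing Semantic Constraints with Fewer Representative Examples: Conditional Lower Bounds and a Threshold at Three Head Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Muresan, Muresan and Klavans induce a lexicalized well-founded grammar with rule set $P$ using at most $|P|$ *representative examples*. We ask how many of these can be spared when the learner knows the syntax and the lexicon, and also receives random annotated phrases from an arbitrary distribution. For constraints that identify variables, the answer depends on the number of variables in a semantic head.

With three variables, assuming local pseudorandom generators of polynomial stretch, $|P|-|P|^{\varepsilon}$ representative examples do not let a polynomial-time learner beat guessing by a constant in the worst case, for any fixed $\varepsilon>0$. With five, under the decisional Diffie–Hellman assumption, the same bound holds for arbitrary sentences of the learner's choice. With at most two, no representative examples are needed: we give a polynomial-time algorithm that predicts meanings from parse trees with polynomially many mistakes. It does not output a grammar, and we show that fitting constraints to a treebank is NP-hard already in this case.

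## Introduction

This paper studies how far the semantic treebank of Muresan, Muresan, and Klavans (2004) can be reduced. In their *lexicalized well-founded grammars*, a phrase carries a *semantic molecule*, which is a flat logical form together with a head that exposes a few variables. Each rule has equations linking these variables. Their learner relies on a specially chosen set $E_R$ of annotated phrases, with $|E_R|\le |P|$. Later work develops the search space and the learning of the equations, still from representative examples (Muresan & Rambow 2007; Muresan 2010; 2011).

Suppose that an ordinary treebank of random annotated phrases is also available. There are only exponentially many systems of equations, so a treebank of polynomial size contains enough information to predict meanings accurately. One might therefore expect to dispense with most of $E_R$. We show that this depends on the *width* of the grammar, the largest number of variables in a head. In the running example of the 2004 paper, nouns have one such variable, adjectives two, and transitive verbs three.

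- At width three, assuming local pseudorandom generators, an efficient learner cannot in the worst case spare even $|P|^{\varepsilon}$ representative examples (Theorem 1).
- At width five, assuming decisional Diffie–Hellman, the same number of annotations is needed even if the learner chooses the sentences freely (Theorem 2).
- At width two, with no constants in heads other than categories, an efficient learner can spare all of them (Theorem 3).

Cryptographic limits on learning go back to Kearns and Valiant (1994), and we use local generators in the manner of Daniely and Vardi (2021). Those results allow no queries, while Angluin and Kharitonov (1995) treat classes where polynomially many queries do not help. In our hard families $|P|$ queries determine the target, and the issue is the exact number needed.

A boundary between widths two and three is also known for branching programs with two sinks (Ergün, Kumar, & Rubinfeld 1995). It does not give Theorem 3. Our derivations are trees, their equations merge variables as well as copy them, and a chain of equations can end at any of unboundedly many words. With unboundedly many sinks, width-two programs are already as hard to learn as DNF (Bshouty, Tamon, & Wilson 1996).

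We first define the induction problem and state the assumptions. We then construct the hard grammars, present the induction algorithm, and close with two limits on extending it.

## Theoretical Concepts

A *backbone* consists of a well-founded context-free grammar and a lexicon. Preterminals, labelled with their words, are the leaves of derivation trees, and $P$ is the set of nonlexical rules. Every nonterminal, preterminals included, has a fixed category and a nonempty list of attributes.

The lexicon gives each word a molecule $h\bowtie b$. The body $b$ is a list of atomic predicates. The head $h$ assigns to each attribute a variable occurring in $b$. Each occurrence of a word gets fresh variables.

**Definition 1.** The *width* of a backbone is the largest number of attributes of a nonterminal, not counting the category. The *slots* of a rule $r: B_0\Rightarrow B_1\dots B_n$ are the pairs $(i,a)$ with $a$ an attribute of $B_i$. A *constraint* for $r$ is an equivalence relation $\sim_r$ on its slots such that every slot $(0,a)$ is equivalent to a slot $(i,a')$ with $i\ge1$. A *grammar* is a backbone with one constraint per rule.

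This covers the variable equations in the compositional constraints $\Phi_{comp}$ of the 2004 paper. The condition on $(0,a)$ preserves their requirement that head variables occur in the body.

**Definition 2.** The *meaning* of a derivation tree is obtained by listing the bodies of its words in order, making all identifications prescribed by the constraints, and attaching the head of the root. Meanings are compared up to renaming of variables.

As in the annotations of the 2004 paper, meanings are taken before ontological interpretation. The ontology then only restricts which trees occur. Our algorithm allows any such restriction, and in our lower bounds the ontology accepts everything.

**Constraint Induction Problem.** *The learner knows the backbone and a bound $L$. It may draw trees, annotated with their meanings, from an unknown distribution $D$ on trees of size at most $L$. It may also make adaptive requests. A **representative request** returns the meaning of a chosen member of $E_R$, and a **free request** returns the meaning of any chosen tree. The learner outputs a circuit that predicts meanings from trees.*

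The learner is *efficient* if its running time is polynomial in $L$ and the size of the backbone. Its *accuracy* is the probability, over its run and a fresh tree from $D$, that the prediction is right.

If $\mathrm P=\mathrm{NP}$, constraints fitting a random treebank can be found efficiently and no requests are needed. Lower bounds therefore call for a hardness assumption. Each of ours uses one of the following.

**Assumption 1 (local generators).** For every integer $c>1$ there are a constant $d$ and an efficiently samplable family of maps $F:\{0,1\}^{\ell}\to\{0,1\}^{\ell^c}$ with two properties. Each output bit $F_j$ is given as a function of at most $d$ input bits. No probabilistic polynomial-time algorithm distinguishes $(F,F(z))$ from $(F,y)$, for uniform $z$ and $y$, with advantage above $1/3$ for all large $\ell$.

This is implied by Assumption 2.1 of Daniely and Vardi (2021).

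**Assumption 2 (decisional Diffie–Hellman).** One can efficiently sample a prime $p<2^{\ell}$ and a generator $g$ of a subgroup $\Gamma\subseteq\mathbb Z_p^*$, of known prime order superpolynomial in $\ell$, such that $(g^a,g^b,g^{ab})$ is computationally indistinguishable from a uniform element of $\Gamma^3$.

By the usual hybrid argument, for $n$ polynomial in $\ell$ and uniform $g_i$ and $r$, the tuple $(g_1,\dots,g_n,g_1^r,\dots,g_n^r)$ is then indistinguishable from a uniform element of $\Gamma^{2n}$.

## Constraint-Based Grammars That Need Their Examples

### Permutation Grammars

The hard grammars have one verb $v$ and a set of modifiers. The head of $v$ holds $k$ distinct variables $Y_0,\dots,Y_{k-1}$. Each modifier $u$ has its own preterminal $U_u$, whose single variable is never linked to anything, and a permutation $\pi_u$ of the $k$ attributes. The rules are

$$S\Rightarrow V:\quad h.a=h_1.a,\qquad\qquad S\Rightarrow U_u\ S:\quad h.a=h_2.\pi_u(a).$$

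The backbone is unambiguous and right-linear. In the meaning of $u_1\dots u_m v$, attribute $a$ holds $Y_{\pi(a)}$, where $\pi=\pi_{u_m}\circ\dots\circ\pi_{u_1}$. We call $\pi$ the *action* of the sentence. It is the only part of the meaning that depends on the constraints.

The representative examples are the shortest strings using each rule, namely $v$ and the strings $uv$. There are exactly $|P|$ of them, and their meanings determine the grammar.

**Example.** For $k=3$, the verb may have the body $[Y_0.isa=solve,\ Y_0.agt=Y_1,\ Y_0.obj=Y_2]$. A modifier that exchanges attributes 1 and 2 swaps the agent and object positions in the head.

### Representative Requests

Identify three attributes with $\mathbb Z_3$. For $s\in\mathbb F_2^n$, let $G_s$ have modifiers $x_0,\dots,x_n$ with

$$\pi_{x_0}(a)=a+1,\qquad \pi_{x_i}(a)=(-1)^{s_i}a\quad(1\le i\le n).$$

Thus $|P|=n+2$. Requesting $x_iv$ with $i\geq 1$ reveals $s_i$, and the other two representative requests reveal nothing about $s$.

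The first lemma uses the familiar way of computing in $S_3$ (Barrington 1985). The second protects a seed against exposure of most of $s$, an idea from exposure-resilient cryptography (Canetti *et al.* 2000).

**Lemma 1.** *Let $M\in\mathbb F_2^{\ell\times n}$, and let $f:\mathbb F_2^\ell\to\{0,1\}$ depend on at most $d$ bits. For fixed $d$, one can efficiently construct a sentence of length $O(2^dn)$ whose action in every $G_s$ is $a\mapsto a+f(Ms)$.*

*Proof.* Since 2 is invertible modulo 3, Fourier expansion over $\mathbb Z_3$ gives

$$f(Ms)=\sum_I c_I\chi_I(s),\qquad \chi_I(s)=(-1)^{\sum_{i\in I}s_i},$$

with at most $2^d$ sets $I\subseteq\{1,\dots,n\}$ and coefficients $c_I\in\{0,1,2\}$. Let $x_I$ list the words $x_i$ with $i\in I$. The string $x_I\,x_0^{c_I}\,x_I$ acts as $a\mapsto a+c_I\chi_I(s)$. Concatenate these strings and append $v$. □

**Lemma 2.** *Let $n=\ell^e$ for a fixed integer $e\ge2$, and let $\Delta=\lceil3\log_2n\rceil$. With probability $1-o(1)$, a uniform $M\in\mathbb F_2^{\ell\times n}$ has rank $\ell$, and every $2\ell$ of its columns have rank at least $\ell-\Delta$.*

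*Proof.* The first property fails with probability at most $2^{\ell-n}$. If the second fails, some $\Delta$ independent linear forms vanish on some $2\ell$ columns. This has probability at most $n^{2\ell}\,2^{\ell\Delta}\,2^{-2\ell\Delta}\le n^{-\ell}$. □

**Theorem 1 (Representative Request Theorem).** *Under Assumption 1, for any constants $\varepsilon,\gamma>0$, no efficient learner making at most $|P|-|P|^{\varepsilon}$ representative requests, and no free requests, has accuracy at least $1/2+\gamma$ for all permutation grammars of width three and all distributions. This holds even when every sentence drawn has only two candidate meanings, both known to the learner.*

*Proof.* Suppose such a learner exists. Take $n=\ell^e$ with $e\ge\max(2,2/\varepsilon)$, and $L=n^2$. For large $\ell$, the learner leaves at least $2\ell$ bits of $s$ unrequested. It runs in time $T=\ell^{\kappa}$ for some integer $\kappa\geq1$. Take a generator with $m=T^2$ outputs. We construct a distinguisher for it.

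Given $(F,y)$, choose $M$ uniformly, and let $w_j$ be the sentence that Lemma 1 provides for $F_j$. For large $\ell$ its tree has size at most $L$. Label $w_j$ with the action $a\mapsto a+y_j$.

A *trial* runs the learner for at most $T$ steps. Its random examples are the labelled sentences $w_j$ with uniform $j$. Each newly requested bit $s_i$ is answered by a fair coin. The trial *passes* if the output circuit agrees with the labels on at least $(1+\gamma)m/2$ indices. The distinguisher makes $\lceil5\cdot2^{\Delta}/\gamma\rceil$ independent trials and accepts if one passes. Since $2^\Delta\le 2n^3$, this takes polynomial time.

Suppose $y$ is uniform. There are at most $2^{T+1}$ possible output circuits. By Hoeffding's inequality, the probability that any of them has the required agreement is at most $2^{T+1}\exp(-\gamma^2m/2)=o(1)$.

Suppose $y=F(z)$ and $M$ satisfies Lemma 2. Consider an *ideal* trial, which chooses $s$ uniformly subject to $Ms=z$ and answers requests from $s$. This is a true run on $G_s$, so the expected fraction of agreement is at least $1/2+\gamma$. As this fraction is at most 1, the ideal trial passes with probability at least $\gamma$.

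Now fix the learner's coins and the indices of its random examples. The labels of those examples are the same in both kinds of trial. Consider a sequence of answers that can occur in the ideal trial, and let $Q$ be the set of bits requested along it. In the actual trial this sequence has probability $2^{-|Q|}$. The columns outside $Q$ have rank at least $\ell-\Delta$, so in the ideal trial it has probability at most

$$\frac{2^{\,n-|Q|-(\ell-\Delta)}}{2^{\,n-\ell}}=2^{\Delta}\,2^{-|Q|}.$$

Hence an actual trial passes with probability at least $\gamma2^{-\Delta}$. The distinguisher accepts with probability at least $1-\exp(-5)-o(1)$, contradicting Assumption 1. □

### Free Requests

A learner allowed free requests could ask for the parities $Ms$ directly. The next construction withstands such a learner. It places a hash proof system, of the kind that Naor and Segev (2009) use against key leakage, inside a permutation grammar. We need three known facts.

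1. The product of $n$ integers of $n$ bits, and division with remainder, have fan-in-two circuits of depth $O(\log n)$ that can be constructed in polynomial time (Beame, Cook, & Hoover 1986).
2. A fan-in-two circuit of depth $t$ can be converted, in time $2^{O(t)}$, to a product of elements of the alternating group $A_5$, each selected by one input bit. The product is a fixed 5-cycle if the circuit accepts, and the identity otherwise (Barrington 1989).
3. Every function $A_5\to A_5$ is a product of constants and copies of its argument (Maurer & Rhodes 1965).

**Theorem 2 (Free Request Theorem).** *Under Assumption 2, for any constants $\varepsilon,\gamma>0$, no efficient learner making at most $|P|-|P|^{\varepsilon}$ requests, which may all be free, has accuracy at least $1/2+\gamma$ for all permutation grammars of width five and all distributions. Again this holds when every sentence drawn has only two candidate meanings.*

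*Proof.* Use one modifier with known action for each of the 60 elements of $A_5$. Add modifiers $x_1,\dots,x_n$ with unknown actions $s_1,\dots,s_n\in A_5$. Then $|P|=n+61$, and each request has at most 60 possible answers. With $n=\ell^e$ as before and $\ell$ large, the learner makes at most $n-\ell$ requests.

Number the elements of $A_5$ from 0 to 59. For $u\in\Gamma^n$ and $\rho\in\{0,1\}^{\ell}$, let $f_s(u,\rho)$ be the inner product modulo 2 of $\rho$ with the binary representation of $\prod_i u_i^{s_i}\bmod p$.

For fixed $(u,\rho)$, each power $u_i^{s_i}\bmod p$ can be read from a table with 60 entries. By Fact 1, $f_s(u,\rho)$ has a circuit of depth $O(\log n)$ in the bits of $s$. Facts 2 and 3 turn it efficiently into a sentence $w(u,\rho)$ that does not depend on $s$. Its action is a fixed 5-cycle if $f_s(u,\rho)=1$, and the identity otherwise. Let $L$ be a polynomial bound on the size of its tree.

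Choose $s$ and $g_1,\dots,g_n\in\Gamma$ uniformly. Let $D$ output $w((g_1^r,\dots,g_n^r),\rho)$ for uniform $r$ and $\rho$. Suppose the learner has accuracy at least $1/2+\gamma$.

Change only the final test sentence, replacing its vector by a uniform $u\in\Gamma^n$. The success probability changes by $o(1)$. Otherwise a distinguisher, given $(g_1,\dots,g_n)$ and the test vector, could choose $s$ itself, simulate the whole experiment, and violate Assumption 2.

In the changed experiment, fix the group, the $g_i$, the learner's coins, and the pairs $(r,\rho)$ of all training examples. The training labels depend on $s$ only through $H=\prod_i g_i^{s_i}$, because $\prod_i(g_i^r)^{s_i}=H^r$. So the output circuit is determined by $H$ and the answers to the requests. These divide $A_5^n$ into at most $2^{\ell}60^{n-\ell}$ cells.

For a cell $Z$, let $b_Z(u,\rho)$ be the mean of $(-1)^{f_s(u,\rho)}$ over $s\in Z$. Given $Z$, $u$ and $\rho$, the prediction is right with probability at most $(1+|b_Z(u,\rho)|)/2$. Since $|\Gamma|$ is a prime larger than 60, independent uniform $s,s'\in Z$ give

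$$\mathbb E_{u,\rho}\,b_Z^2=\Pr\Big[\prod_i u_i^{s_i}=\prod_i u_i^{s'_i}\Big]\le\frac1{|Z|}+\frac1{|\Gamma|}.$$

For the cell of a uniform $s$, the expectation of $1/|Z|$ is the number of cells divided by $60^n$, which is at most $30^{-\ell}$. By Cauchy–Schwarz, the success probability is at most

$$\tfrac12+\tfrac12\sqrt{30^{-\ell}+1/|\Gamma|}=\tfrac12+o(1),$$

a contradiction. □

## Induction Algorithm

We now show that width three cannot be lowered in Theorem 1. We work in the mistake-bound model (Littlestone 1988): the learner receives a tree, predicts its meaning, and is then shown the correct meaning.

As in closure algorithms for linear structures (Helmbold, Sloan, & Warmuth 1992), each mistake will increase the dimension of a vector space. The difficulty is that the heads at inner nodes are hidden. An annotation shows that two variables were identified, but not where. We will nevertheless extract from every mistake a new valid equation of degree at most six about the constraints.

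### Slots and Colors

Give every nonterminal exactly two attributes, indexed by $\mathbb F_2$, duplicating a single attribute if necessary. Each tree node then has two slots. *Link* two slots if a constraint makes them equivalent, or if they belong to one leaf and hold the same variable. The connected components are called *colors*. By Definition 1, every slot is connected, within the subtree of its node, to a leaf slot.

Above the root, add an auxiliary binary rule whose second child is a new word with two distinct variables. Its constraint equates the slots of the old root with the corresponding slots of this word. It also equates both slots of the new root with slot 0 of this word. Knowing the original meaning is now equivalent to knowing the partition of the leaf slots by color.

For every rule $r$ and unordered pair of its slots, possibly equal, introduce an indeterminate $\xi_r[\alpha,\alpha']$ over $\mathbb F_2$. Their number is

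$$N\le 36+\sum_{r\in P}(2n_r+2)^2,$$

where $n_r$ is the length of the right-hand side. The target defines a point $\theta\in\mathbb F_2^N$, at which $\xi_r[\alpha,\alpha']=1$ exactly when $\alpha\sim_r\alpha'$.

The background knowledge $K$ is a vector space of polynomials of degree at most six, all vanishing at $\theta$. Initially $K=\{0\}$.

### Prediction

At each node $v$, the predictor partitions the leaf slots below $v$ into *groups*. It designates one or two groups as *ports*, which are the groups that may be extended higher in the tree.

The predictor need not know which slot of $v$ carries which port, so it records this symbolically. Each port $x$ has an *address* $(\Lambda,\sigma)$. Here $\Lambda$ is a set of pairs of polynomials of degree at most one, and $\sigma$ is a polynomial of degree at most one. Put

$$W(x,a)=\{(1+a+\sigma)f_0+(a+\sigma)f_1:\ (f_0,f_1)\in\Lambda\}.$$

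We say that $x$ *owns* slot $a$ of $v$ if some member of $W(x,a)$ equals 1 at $\theta$. A node's only port always gets the address $(\{(1,1)\},0)$, and so owns both slots.

At a leaf with one variable, the two slots form a single port. At a leaf with two variables, slot $a$ forms a port with address $(\{(1,0)\},a)$, which owns just that slot.

At an inner node with rule $r$, the ports of the children are called *inputs*. For inputs $x$ of child $i$ and $y$ of child $j$, define

$$\begin{aligned}
\mathrm{Eq}(x,y)&=\{ff'\,\xi_r[(i,a),(j,b)]\},\\
\mathrm{Hd}(x,y)&=\{ff'\,\xi_r[(0,0),(i,a)]\,\xi_r[(0,1),(j,b)]\},
\end{aligned}$$

where $a,b\in\mathbb F_2$, $f\in W(x,a)$ and $f'\in W(y,b)$. These polynomials have degree at most six.

**Algorithm 1: Compose($v$, $K$)**

1. Join distinct inputs $x,y$ whenever $\mathrm{Eq}(x,y)\not\subseteq K$. Call the resulting connected components *clusters*.
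2. The groups at $v$ are the children's non-port groups and, for each cluster, the union of its members. We identify a cluster with this union.
3. Call a cluster *exposed* if $\mathrm{Hd}(x,y)\subseteq K$ for all inputs $x,y$ outside it, including $x=y$.
4. Unless exactly two clusters are exposed, make one cluster the only port, choosing an exposed cluster if there is one.
5. If exactly two clusters $A,B$ are exposed, make them the ports and assign addresses as follows.
   - **(a)** Suppose that, after exchanging the names $A$ and $B$ if necessary, the set $J$ of children with a port in $A$ and none in $B$ is nonempty. Let
   $$\Lambda=\{(\xi_r[(0,0),\alpha],\ \xi_r[(0,1),\alpha]):\ \alpha\text{ a slot of a child in }J\}.$$
   Give $A$ the address $(\Lambda,0)$ and $B$ the address $(\Lambda,1)$.
   - **(b)** Otherwise choose a child $i$ with ports $x\in A$ and $y\in B$. Give $A$ and $B$ the addresses of $x$ and $y$ respectively, adding $\xi_r[(0,0),(i,1)]$ to each $\sigma$.

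The prediction is the partition obtained at the root by applying Algorithm 1 bottom-up. Step 5 keeps the degrees independent of the height of the tree: an address is either made afresh or changed by an addition.

**Example.** In "smart student", the adjective has ports $X_1$ (its own index) and $X_2$ (the modified noun), and the noun has one port $X_3$. With $K=\{0\}$, all three are joined. Once $K$ is spanned by $\mathrm{Eq}(X_1,X_2)$ and $\mathrm{Eq}(X_1,X_3)$, the clusters are $\{X_1\}$ and $\{X_2,X_3\}$, as required.

### Correctness

A set of leaf slots of one color is *unfinished* if that color also occurs at a leaf slot outside the set.

**Definition 3.** A node $v$ is *sound* if the following hold.

- **(i)** Every group at $v$ has a single color.
- **(ii)** Every unfinished group at $v$ is a port.
- **(iii)** Leaf slots connected within the subtree of $v$ lie in the same group. Thus each slot $\alpha$ of that subtree determines a group $\mathrm{grp}_v(\alpha)$, containing the leaf slots connected to $\alpha$ there.
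- **(iv)** If $v$ has two ports, they own one slot each, and not the same one. Moreover the two slots of $v$ determine different groups, and the group of each slot is either its owner or a non-port.

Leaves are sound. The learner can test (i) and (ii) once it sees the annotation. We show that the other two conditions follow when the children are sound.

For the next two lemmas, let $v$ have rule $r$ and sound children. Every child slot has exactly one owner. Call two distinct inputs *adjacent* if they own $\sim_r$-equivalent slots, and call the connected components of this graph simply *components*.

The owners of the child slots equivalent to $(0,a)$ lie in one component, denoted $C_a$. The definitions give two facts.

- **(E)** For $x\neq y$, all of $\mathrm{Eq}(x,y)$ vanishes at $\theta$ exactly when $x$ and $y$ are not adjacent.
- **(H)** For some $x,y$, a member of $\mathrm{Hd}(x,y)$ is nonzero at $\theta$. Every such pair has $x\in C_0$ and $y\in C_1$.

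**Lemma 3.**
1. *Every component lies within a cluster, and every exposed cluster contains $C_0$ or $C_1$.*
2. *Adjacent inputs have the same color.*
3. *A component whose union is unfinished is $C_0$ or $C_1$.*
4. *The node $v$ satisfies (iii).*

*Proof.* Part 1 follows from (E) and (H), since $K$ vanishes at $\theta$.

For a slot $\alpha$ in the subtree of a child, write $\mathrm{grp}(\alpha)$ for its group at that child. This group has the color of $\alpha$. If $\alpha$ is a slot of the child itself and $\mathrm{grp}(\alpha)$ is a port, then it is the owner of $\alpha$. This is immediate for one port and follows from (iv) for two.

Suppose $\alpha\sim_r\alpha'$ are child slots with different groups. These groups have the same color, so both are unfinished. By (ii) they are ports, and hence they are the owners of $\alpha$ and $\alpha'$.

For part 2, let distinct inputs own $\alpha\sim_r\alpha'$. These slots belong either to different children or to one child with two ports. In both cases their groups differ, and the preceding paragraph applies.

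The same paragraph shows how $\mathrm{grp}$ behaves along a path of links that stays strictly below $v$: at each step it remains unchanged or moves between adjacent inputs.

For part 3, take a path from a leaf slot in the union of a component $C$ to a leaf slot outside that union. While the path stays strictly below $v$, its group stays in $C$. So the path must reach a slot $(0,a)$ of $v$. Just before it first does so, it is at a child slot $\alpha\sim_r(0,a)$ with $\mathrm{grp}(\alpha)\in C$. This group is a port, so it owns $\alpha$, and $C=C_a$.

For part 4, take a path between leaf slots within the subtree of $v$. Since $\sim_r$ is transitive, its visits to slots of $v$ can be removed. Its endpoints therefore lie in one group of a child, or in inputs of one component. By part 1, they lie in one group at $v$. □

**Lemma 4.** *If $v$ also satisfies (i) and (ii), then $v$ is sound.*

*Proof.* Only (iv) remains. Suppose $v$ has two ports $A$ and $B$. By Lemma 3(1), $A\supseteq C_a$ and $B\supseteq C_{a+1}$ for some $a$. In particular $C_0\ne C_1$.

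Any further component inside $A$ would share the color of $C_a$, by (i). Its union would be unfinished, contrary to Lemma 3(3). The same holds for $B$. Thus

$$A=C_a,\qquad B=C_{a+1}.$$

We use the following observation. If no slot of a one-port child is equivalent to $(0,b)$, then every member of $C_b$ owns a slot equivalent to $(0,b)$. Indeed, the owners of such slots own no other slot, so they are adjacent only to one another.

*Step 5(a).* Every child slot equivalent to $(0,a+1)$ has its owner in $B$, so it does not belong to a child in $J$. On the other hand, some slot of a child in $J$ is equivalent to $(0,a)$. To see this, note that a one-port child with a slot equivalent to $(0,a)$ is itself in $J$. If there is no such child, apply the observation to a port in $A$ of any child in $J$. The assigned addresses therefore make $A$ own exactly slot $a$, and $B$ exactly slot $a+1$.

*Step 5(b).* Here no one-port child has its port in $A\cup B$. By the observation, the slot owned by $x$ is equivalent to $(0,a)$, and the slot owned by $y$ is equivalent to $(0,a+1)$. Also $(0,0)\not\sim_r(0,1)$, since $C_0\neq C_1$. Hence $(0,b)\sim_r(i,b+\beta)$ for both values of $b$, where $\beta$ is the value of $\xi_r[(0,0),(i,1)]$ at $\theta$. Adding this indeterminate to $\sigma$ shifts ownership by $\beta$. Again $A$ owns exactly slot $a$, and $B$ exactly slot $a+1$.

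Finally, for each $b$ choose a child slot $\alpha_b\sim_r(0,b)$. If $\mathrm{grp}(\alpha_b)$ is an input, it owns $\alpha_b$. The group of slot $b$ at $v$ is then $C_b$, which is its owner. Otherwise the group of slot $b$ at $v$ is the unchanged non-port $\mathrm{grp}(\alpha_b)$.

If the two slots of $v$ had the same group, both would fall under the second case. Then $\alpha_0$ and $\alpha_1$ would belong to one child and have the same group there. By (iv) for that child, they would have the same owner. This gives $C_0=C_1$, a contradiction. □

**Algorithm 2: Revise(tree, annotation, $K$)**, called after a wrong prediction

1. Find a node $v$ that violates (i) or (ii) while none of its proper descendants does.
2. If (i) fails, find directly joined inputs $x,y$ of different colors, and add $\mathrm{Eq}(x,y)$ to $K$.
3. Otherwise find an unfinished cluster $X$ that is not a port, and add $\mathrm{Hd}(x,y)$ to $K$ for all inputs $x,y\notin X$.
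4. Replace $K$ by its linear span.

**Theorem 3 (Width-Two Induction Theorem).** *For every grammar of width at most two in the sense of Definition 1, and every sequence of derivation trees, Algorithms 1 and 2 use polynomial time per tree and make at most $(N+1)^6$ mistakes. Hence, for every distribution and every $\delta>0$, accuracy $1-\delta$ is attainable with no requests, using at most $\lceil (N+1)^6/\delta\rceil$ random examples and time polynomial in the backbone size, $L$ and $1/\delta$.*

*Proof.* Assume that $K$ vanishes at $\theta$, as it does initially.

If all nodes satisfy (i) and (ii), all are sound by Lemma 4. At the auxiliary root $C_0=C_1$, so there is only one port. An unfinished group at the root would share its color with a second group, and both would have to be ports. So no group is unfinished, and the prediction is right.

After a mistake, the node $v$ of Algorithm 2 therefore exists. Its children are sound by Lemma 4.

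Suppose (i) fails at $v$. Some cluster contains inputs of different colors, so two such inputs $x,y$ were directly joined. Thus $\mathrm{Eq}(x,y)\not\subseteq K$. By Lemma 3(2) they are not adjacent, so by (E) all the added polynomials vanish at $\theta$.

Suppose (i) holds and (ii) fails. The children's non-port groups are not unfinished, so the offending group is a cluster $X$. At most two clusters are exposed, by Lemma 3(1), and Algorithm 1 then makes every exposed cluster a port. Hence $X$ is not exposed, and some added polynomial lies outside $K$. Every component inside $X$ has an unfinished union, so $X$ contains $C_0$ or $C_1$ by Lemma 3(3). By (H), all the added polynomials vanish at $\theta$.

Thus $K$ continues to vanish at $\theta$, and every mistake increases its dimension. The polynomials of degree at most six form a space of dimension at most $(N+1)^6$, which gives the mistake bound. Each $\Lambda$ has at most $2\max_r n_r$ members, and membership in $K$ is decided by Gaussian elimination, so the time is polynomial.

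For the last claim, let $m=\lceil(N+1)^6/\delta\rceil$, choose $j$ uniformly in $\{0,\dots,m-1\}$, and output the predictor obtained after $j$ random examples. Its error probability is the expected number of mistakes on $m$ examples divided by $m$, which is at most $\delta$. □

## Limits of the Algorithm

Our predictor is not a grammar. The first proposition shows the obstacle to returning one on the given backbone. It is close to known hardness results for equations over finite monoids (Klíma, Tesson, & Thérien 2007).

**Proposition 1.** *Given a backbone of width two and a finite set of annotated trees, it is NP-complete to decide whether some choice of constraints produces all the annotations.*

*Proof.* Membership in NP is clear. We reduce from positive one-in-three satisfiability, which is NP-complete (Schaefer 1978).

Use the backbone of a permutation grammar with $k=2$, but allow arbitrary constraints. Its modifiers are $o_0$, $o_1$, the Boolean variables, and one word per clause. Write $w\mapsto(b,c)$ for the annotation with head $(Y_b,Y_c)$ in which no lexical variables are identified. Include

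$$v\mapsto(0,1),\qquad o_0v\mapsto(0,0),\qquad o_1v\mapsto(1,1),$$

and $ppv\mapsto(0,1)$ for each Boolean variable $p$. For each clause $\{p,q,r\}$, with its word $x$, include

$$pqrv\mapsto(1,0),\qquad o_0xv\mapsto(0,0),\qquad o_1qxpv\mapsto(0,0).$$

In any solution, the rule for $v$ copies the head unchanged, and $o_b$ copies both slots from slot $b$ of its $S$ child. The example $ppv$ forces $p$ to copy slot $a$ from slot $a+\beta_p$, for some $\beta_p\in\mathbb F_2$.

The first clause example gives $\beta_p+\beta_q+\beta_r=1$ in $\mathbb F_2$. The second forces $x$ to copy slot 0 from slot 0. The third then excludes $\beta_p=\beta_q=1$. So exactly one of the three values is 1.

Conversely, given a one-in-three assignment $\beta$, use these copying constraints and let $x$ copy slot 1 from slot $\beta_p$. All annotations are then produced. □

The absence of constants from heads is also needed. The 2004 paper notes that agreement information calls for extra examples. In our setting a single agreement feature already defeats learning from random examples alone.

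**Proposition 2.** *Under Assumption 1, if one attribute may hold either of two constants, then no efficient learner without requests has accuracy at least $1/2+\gamma$ for all targets and distributions, for any constant $\gamma>0$. This holds even if the treatment of all other attributes is known.*

*Proof.* Take a singular and a plural noun, representing 0 and 1. Use a rule $S\Rightarrow Noun$ that copies the number $nr$. For $1\le i\le\ell$, use a rule $S\Rightarrow X_i\,S\,S$ with the equation $h.nr=h_{2+z_i}.nr$.

A decision tree of depth $d$ for $F_j$, written in prefix order, is a sentence of constant length whose number is $F_j(z)$. Apply the distinguisher of Theorem 1 to these sentences, with $L=\ell$. There are no requests, so when $y=F(z)$ every trial is a true run, and $\lceil5/\gamma\rceil$ trials suffice. □

## Conclusion and Future Work

Assuming local pseudorandom generators, the bound of one representative example per rule is optimal for efficient learners up to an additive $|P|^{\varepsilon}$. This holds even with the syntax, the lexicon and a random semantic treebank supplied, and it needs only the three head variables of a transitive verb. With two head variables and no agreement constants, representative examples are unnecessary for predicting meanings.

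The lower bounds concern constructed grammars and worst-case distributions. They do not say that natural corpora are hard, and a corpus rich in short phrases may simply contain the representative examples. We leave open whether the bound for free requests holds at widths three and four, and how far the exponent in the mistake bound can be reduced.
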